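\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{How Deep an Audit Must Go: The Exponent $k/(k+1)$\\
for Voting Rules with $k\ge2$ Weighted Chambers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
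Fried (2026) computed what the mixed-difference interaction indices of order at most
$d$ jointly reveal about a cooperative game. He conjectured that order one, the swing
table, identifies a weighted voting game among all simple games. That conjecture
follows from Chow's classical argument. We determine, up to a logarithmic factor, the
order needed when a rule has several weight vectors. Fix $k\ge2$. Every simple game on
$n$ players that is a Boolean combination of $k$ weighted games is identified among all
simple games at order $O(n^{k/(k+1)}(\log n)^{(k-1)/(k+1)})$. Conversely, for all large
$n$, some intersection of $k$ weighted games shares every index up to order
$\Omega(n^{k/(k+1)})$ with doubly exponentially many non-isomorphic simple games. For
integer weights of total at most $2^n$, the worst-case order is $\Theta(n^{k/(k+1)})$.
The same bounds hold for the number of Fourier levels that determine a function of $k$
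halfspaces among Boolean functions. Chow's method cannot give the upper bound, since by
a theorem of Sherstov it already requires linear degree for two halfspaces.
\end{abstract}

\section{Introduction}

Suppose a voting rule is known only through its power indices. An analyst may consult
the Shapley--Shubik index, the Banzhaf index and every other semivalue, then the
interaction indices of all pairs of voters, then those of all triples, and so on. How
far along this list must the analyst go before the rule is determined? For a weighted
vote, the first step is enough. For an unrestricted rule on $n$ voters, groups of size
$\lfloor n/2\rfloor$ may be needed. Between these extremes lie double majorities,
bicameral legislatures and other rules assembled from a few weighted votes. This paper
finds the worst-case answer for them: about $n^{2/3}$ for two weight vectors, $n^{3/4}$
for three, and $n^{k/(k+1)}$ for $k$.

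We use the framework of Fried~\cite{Fried}, in which the \emph{order-$\le d$ audit} of a
game collects the size-aggregated mixed differences of all groups of at most $d$
players. For a simple game $v$, let $\ord(v)$ be the least $d\ge1$ such that no other
simple game on the same players has the same order-$\le d$ audit.

\begin{theorem}\label{thm:main}
For each $k\ge2$ there are constants $c_k,C_k>0$ with the following properties.
\begin{enumerate}
\item[\textup{(a)}] Let $v$ be a simple game on $n\ge2$ players that is a Boolean
combination of $k$ weighted games. Then
\[
\ord(v)\le C_k\,n^{k/(k+1)}(\log n)^{(k-1)/(k+1)} .
\]
If each of the $k$ games has integer weights of total at most $2^L$, where $L\ge1$, then
$\ord(v)\le C_k(nL^{k-1})^{1/(k+1)}$.
\item[\textup{(b)}] For all sufficiently large $n$ there is an intersection of $k$
weighted games on $n$ players, each with positive integer weights of total at most
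$2^n$, whose audit of order $\le c_kn^{k/(k+1)}$ is shared by at least $2^{2^{c_kn}}$
pairwise non-isomorphic simple games.
\end{enumerate}
\end{theorem}

So for fixed $k\ge2$ the largest value of $\ord$ on games of dimension at most $k$ is
$n^{k/(k+1)+o(1)}$, and it is $\Theta(n^{k/(k+1)})$ when total weights are at most $2^n$.
The competing games in (b) are general simple games; we do not claim that they have
dimension $k$.

\textbf{Related work, and what is taken from it.} The audits, their linear span and the
swing-rigidity conjecture are from~\cite{Fried}, which builds on the interaction indices
of Grabisch and Roubens~\cite{GR}. Chow~\cite{Chow} proved that a halfspace is
determined by its Fourier coefficients of degree at most one. Bruck~\cite{Bruck}
extended the argument: the sign of a polynomial of degree $d$ is determined by its
coefficients of degree at most $d$. This holds even among bounded functions, and
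Diakonikolas and Kane~\cite{DK} made it robust. With the sign representations of Beigel,
Reingold and Spielman~\cite{BRS}, it gives order $O_k(L)$ for total weights at most
$2^L$, which Theorem~\ref{thm:main}(a) improves when $L\gg\sqrt n$. For general weights
the method fails, because Sherstov~\cite{Sh1,Sh2} showed that an intersection of two
halfspaces can require sign-representing degree $\Omega(n)$. We know of no earlier
$o(n)$ bound on the identifying degree, even for $k=2$. Sherstov's theorem does not give
(b) either, since the competitors it produces take fractional values. Winder showed that
some non-threshold functions are determined by their Chow parameters (see the account
in~\cite{Levels}). The identifying degree of a \emph{random} Boolean function is studied
in~\cite{Vershynin,Chen,Levels}. Our construction uses the random modular halfspaces
of~\cite{Sh2}, with a different analysis.

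\textbf{The steps of the argument}, in order of appearance:
\begin{enumerate}
\item \emph{One chamber} (Proposition~\ref{prop:swing}). Audits are the moments of a
game on each coalition size. Chow's argument then proves the swing-rigidity conjecture
\cite[Conjecture~10.2]{Fried}. We claim no new idea here.
\item \emph{The upper bound} (Theorem~\ref{thm:upper}). Two Boolean functions differ on
a set of entropy at most $n$. Together with a lattice argument, this yields a product of
powers of the chambers' margins that tells them apart.
\item \emph{The obstruction} (Proposition~\ref{prop:ball}). On a region that is a ball
of radius $h$ in logarithmic coordinates, a polynomial of degree $ch^{k/(k+1)}$ cannot
sign-represent a conjunction, even with exponentially small errors.
\item \emph{The transfer} (Proposition~\ref{prop:chamber}). For a random chamber, any
function that obeys all $\{0,\pm1\}$-relations among low-degree moments behaves on
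average like a polynomial in the margin.
\item \emph{The collisions} (\S\ref{sec:collisions}). Duality and rounding turn the
obstruction into actual voting rules.
\end{enumerate}

\subsection{Conventions}
The integer $k\ge2$ is fixed, and implied constants may depend on it. Logarithms are
natural unless marked otherwise. Coalitions are identified with points of $\{0,1\}^n$.
No proof relies on computation.

\section{Preliminaries}\label{sec:prelim}

A \emph{simple game} is a monotone map $v\colon2^{[n]}\to\{0,1\}$ with
$v(\varnothing)=0$ and $v([n])=1$. It is \emph{weighted} if there are nonnegative
weights and a quota such that a coalition wins exactly when its weight reaches the
quota. Its \emph{dimension} is the least number of weighted games whose intersection it
is~\cite{TZ}. We call the weighted games from which a rule is built its \emph{chambers};
a voter may have weight in several of them.

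For disjoint $S,T$ put $\Delta_Tv(S)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}v(S\cup U)$.
The order-$\le d$ audit of $v$ is the list of numbers
\[
A_T(j)(v)=\sum_{|S|=j,\ S\cap T=\varnothing}\Delta_Tv(S),
\qquad 1\le|T|\le d,\quad 0\le j\le n-|T| .
\]
For a simple game and $d=1$ this is the swing table. Write
$v(S)=\sum_{U\subseteq S}\tilde v(U)$, so that the $\tilde v(U)$ are the Harsanyi
dividends. By \cite[Lemma~5.3 and Theorem~5.4]{Fried}, the audit functionals span the
same space as the sums $\sum_{|U|=t,\,U\supseteq T}\tilde v(U)$ with $0\le|T|\le d$ and
$1\le t\le n$.

\begin{lemma}[audits are slice moments]\label{lem:moments}
Let $d\ge1$. Two games $v,v'$ have the same order-$\le d$ audit if and only if
$\sum_{|S|=s}(v-v')(S)\,p(S)=0$ for every $s$ and every polynomial $p$ of degree at most
$d$.
\end{lemma}

\begin{proof}
We have
$A_T(j)(v)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\sum_{|S|=j+|U|}v(S)\mathbf1[S\cap T=U]$,
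and each indicator is a polynomial of degree $|T|$. Conversely,
\[
\sum_{|S|=s,\ S\supseteq T}v(S)=\sum_U\tilde v(U)\binom{n-|U\cup T|}{s-|U\cup T|}.
\]
For fixed $|U|$ the binomial coefficient depends only on $U\cap T$. It is therefore a
linear combination of the indicators $\mathbf1[U\supseteq T']$ with $T'\subseteq T$.
\end{proof}

\begin{proposition}[swing rigidity; Chow's argument]\label{prop:swing}
Let $v$ be a simple game. Suppose that for each size $s$ some affine function $\ell_s$
is positive on the winning coalitions of size $s$ and negative on the losing ones. Then
$\ord(v)=1$. In particular, every weighted game is determined by its swing table among
all simple games.
\end{proposition}

\begin{proof}
If $v'$ has the same swing table, then $\sum_{|S|=s}(v-v')(S)\ell_s(S)=0$ by
Lemma~\ref{lem:moments}. Every coalition on which the games differ contributes a
positive term, so there are none.
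\end{proof}

\begin{remark}[the other extreme]
Always $\ord(v)\le\lfloor n/2\rfloor$ \cite[Corollary~5.6]{Fried}, and this is attained.
Let $n\ge4$, $q=\lfloor n/2\rfloor$ and $w=\prod_{i\le q}(x_{2i-1}-x_{2i})$. Let
coalitions larger than $q$ win and smaller ones lose. At size $q$, let one game win
where $w=1$ and another where $w=-1$. A monomial of degree less than $q$ misses some
pair $\{2i-1,2i\}$, and swapping that pair shows that its sums against the two games
agree.
\end{remark}

\section{The identification theorem: sublinear order suffices}\label{sec:upper}

The aim of this section is part (a) of Theorem~\ref{thm:main}. Chow's proof uses a
single polynomial against all competitors. We let the polynomial depend on the
competitor. A product of high powers of the margins defines a probability measure on the
set where the two rules disagree. We find exponents, one in each parity class, for which
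these measures nearly coincide. The parities then give access to every sign pattern.

We need Khinchin's flatness theorem (see~\cite{KL}). There is a constant $\omega_k$ such
that every convex body $Q\subset\R^k$ disjoint from $\Z^k$ satisfies
$\max_{z,z'\in Q}y\cdot(z-z')\le\omega_k$ for some nonzero $y\in\Z^k$.

\begin{theorem}\label{thm:upper}
Let $L\ge1$, and let $\ell_1,\dots,\ell_k$ be affine functions with
$1\le|\ell_j|\le e^L$ on $\{0,1\}^n$. Let $f\colon\{0,1\}^n\to\{0,1\}$ be a function of
their signs. For every $g\colon\{0,1\}^n\to\{0,1\}$ other than $f$, there is a
polynomial $p$ of degree $O\bigl((nL^{k-1})^{1/(k+1)}\bigr)$ with
$\sum_x(f-g)(x)p(x)\ne0$.
\end{theorem}

\begin{proof}
Let $Y=\{x:f(x)\ne g(x)\}$. Put $\sigma(x)=(\sgn\ell_j(x))_j$ and
$u(x)=(\log|\ell_j(x)|)_j\in[0,L]^k$. On $Y$ we have $f-g=2f-1=\chi(\sigma)$ for some
$\chi\colon\{\pm1\}^k\to\{\pm1\}$. For $a\in\R^k$ define
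\[
\Phi(a)=\log\sum_{x\in Y}e^{a\cdot u(x)},\qquad
\nu_a(x)=e^{a\cdot u(x)-\Phi(a)}\quad(x\in Y).
\]
The function $\Phi$ is smooth and convex, with gradient in $[0,L]^k$. The entropy of
$\nu_a$ is
\begin{equation}\label{eq:entropy}
H(a)=\Phi(a)-a\cdot\nabla\Phi(a)\in[0,n].
\end{equation}
Let $D=C(nL^{k-1})^{1/(k+1)}$, where $C\ge1$ is a large constant. Suppose that $f-g$ is
orthogonal to all polynomials of degree at most $3kD$. Testing against
$\prod_j\ell_j^{b_j}=\sigma^be^{b\cdot u}$ gives
\begin{equation}\label{eq:vanish}
\Ex_{\nu_b}\bigl[\chi(\sigma)\sigma^b\bigr]=0\qquad\text{for all }b\in\Z^k\cap[0,3D]^k .
\end{equation}

\emph{Step 1: directions in which the measure changes slowly.} Put
\[
B(a,z)=\Phi(a+z)+\Phi(a-z)-2\Phi(a)
=\mathrm{KL}(\nu_a\|\nu_{a+z})+\mathrm{KL}(\nu_a\|\nu_{a-z}).
\]
This is even and convex in $z$. Choose $a$ uniformly from $[D,2D]^k$. A smooth convex
function $\psi$ satisfies
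$\psi(t+r)+\psi(t-r)-2\psi(t)\le r\bigl(\psi'(t+r)-\psi'(t-r)\bigr)$. Integrating along
the $i$th coordinate gives
\[
\Ex\,B(a,re_i)\le2r^2L/D .
\]
For the radial direction take $\psi(t)=\Phi(ta)$, so that
$\frac{d}{dt}H(ta)=-t\psi''(t)$. For $0<\theta\le\frac12$ we get
\[
B(a,\theta a)\le2\theta\bigl[H((1-\theta)a)-H((1+\theta)a)\bigr].
\]
The laws of $(1-\theta)a$ and $(1+\theta)a$ are at total variation distance at most
$4k\theta$. Hence $\Ex\,B(a,\theta a)\le8k\theta^2n$ by~\eqref{eq:entropy}.

Set $\tau=2^{-k-2}$, $c=\sqrt{\tau/(40k)}$, $r=c\sqrt{D/L}$ and $\theta=c/\sqrt n$. Let
$Q$ be the convex hull of $\pm re_1,\dots,\pm re_k,\pm\theta a$. The $k+1$ expectations
above sum to at most $\tau/4$. By Markov's inequality and convexity, with probability at
least $3/4$ we have $B(a,z)\le\tau$ for all $z\in Q$. Note also that
$a+Q\subseteq[0,3D]^k$.

\emph{Step 2: $a+Q$ meets every parity class.} Suppose $a+Q$ misses a coset of $2\Z^k$
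in $\Z^k$. By flatness there is a nonzero $y\in\Z^k$ with $r\|y\|_\infty\le\omega_k$ and
$\theta|y\cdot a|\le\omega_k$. For fixed $y$ the second inequality has probability at
most $2\omega_k/(\theta D\|y\|_\infty)$. Summing over $0<\|y\|_\infty\le\omega_k/r$, and
using $k\ge2$, bounds the probability of missing a coset by
\[
O\Bigl(\frac{r^{1-k}}{\theta D}\Bigr)=O\Bigl(\sqrt{nL^{k-1}/D^{k+1}}\Bigr).
\]
This is below $1/2$ when $C$ is large. Fix $a$ for which both steps succeed.

\emph{Step 3: contradiction.} For each $\alpha\in\{0,1\}^k$ choose an integer point
$b\in a+Q$ with $b\equiv\alpha\pmod2$. Pinsker's inequality gives
$\|\nu_a-\nu_b\|_1\le\sqrt{2\tau}$. By~\eqref{eq:vanish},
$|\Ex_{\nu_a}[\chi(\sigma)\sigma^\alpha]|\le\sqrt{2\tau}$. Expand
$\chi=\sum_\alpha\hat\chi(\alpha)\sigma^\alpha$, where
$\sum_\alpha|\hat\chi(\alpha)|\le2^{k/2}$ by Parseval's identity. Then
\[
1=\Ex_{\nu_a}[\chi(\sigma)^2]\le2^{k/2}\sqrt{2\tau}=2^{-1/2},
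\]
which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For a chamber with integer weights $w$ and integer quota $q$, take
$\ell(S)=2(w(S)-q)+1$. This is an odd integer whose sign is the chamber's verdict. If the
total weight is at most $2^L$, then $|\ell|\le e^{2L}$. Apply Theorem~\ref{thm:upper} and
Lemma~\ref{lem:moments}. In general, every threshold function has an integer
representation with entries of size $2^{O(n\log n)}$~\cite{MTT}, so
Theorem~\ref{thm:upper} applies with $L=O(n\log n)$.
\end{proof}

\begin{remark}[why the competitor must be Boolean]\label{rem:boolean}
The same proof shows that any Boolean function of $k$ halfspaces is determined among
Boolean functions by its Fourier coefficients of degree
$O(n^{k/(k+1)}(\log n)^{(k-1)/(k+1)})$. This fails among $[0,1]$-valued functions. By
\cite[Theorem~1]{Sh2} and linear programming duality, some intersection $f$ of two
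halfspaces admits a nonzero $\psi$ with $(2f-1)\psi\ge0$ that is orthogonal to all
polynomials up to degree $\Omega(n)$. Then $f-\eta\psi$ is a competitor for small
$\eta>0$. Our proof uses the Boolean assumption in~\eqref{eq:entropy}, which needs all
disagreements to have the same size.
\end{remark}

\section{The obstruction: polynomials on a logarithmic ball}\label{sec:ball}

The remaining sections prove part (b). This one treats a model problem with no voters,
in which the variables are the $k$ margins themselves. The shape of the domain matters.
Near each point slightly inside a large ball we find two integer directions along which
one can move far. A two-variable lemma then shows that this much room forces a sign
error.

Let $\eps(y)=1$ if all coordinates of $y$ are positive, and $\eps(y)=-1$ otherwise. Let
$h$ be a large integer and put
\[
E=\lfloor c_0h^{k/(k+1)}\rfloor ,
\]
where $c_0\in(0,1]$ depends only on $k$ and is fixed in Proposition~\ref{prop:ball}. Let
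$K\subset\R^k$ be the closed Euclidean ball of radius $h$ whose center has all
coordinates equal to $(6k+3)h$. Define
\[
B_u=\{s\in\Z^k:|s_i|\le e^{u_i}\text{ for all }i\},\qquad\Omega=\bigcup_{u\in K}B_u .
\]
Let $\mathcal P$ be the space of real polynomials of degree at most $E$ in each of $k$
variables. For $P=\sum_aP_ay^a$ put $\|P\|_u=\sum_a|P_a|e^{a\cdot u}$ and
$\|P\|_K=\max_{u\in K}\|P\|_u$. Thus $|P|\le\|P\|_K$ on $\Omega$.

\begin{lemma}[interpolation; standard]\label{lem:interp}
Let $z_0<\dots<z_E$ lie in $[-S,S]$, with gaps at least $S/(2E)$. Every
$q=\sum_{j\le E}q_jz^j$ satisfies $\sum_j|q_j|S^j\le(8e)^E\max_i|q(z_i)|$. On a product
of $k$ such grids the same holds with the factor $(8e)^{kE}$.
\end{lemma}

\begin{proof}
In this weighted norm the $i$th Lagrange polynomial has norm at most
$(4E)^E/(i!\,(E-i)!)$. These numbers sum to $(8E)^E/E!\le(8e)^E$. For $k$ variables take
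products.
\end{proof}

The next proof uses a discrete form of Stieltjes's lognormal example in the moment
problem~\cite{Stieltjes}. It plays the two inputs of a conjunction against each other,
in the spirit of~\cite{Sh1}.

\begin{lemma}\label{lem:two}
Let $A\ge A'>0$ and $\delta\ge0$. Let $p=\sum p_{ij}y^iz^j$ be a real Laurent
polynomial, and put $\|p\|=\sum|p_{ij}|e^{A|i|+A'|j|}$. Suppose that
$\eps(y,z)p(y,z)\ge-\delta$ whenever $\bigl|\log|y|\bigr|\le A$ and
$\bigl|\log|z|\bigr|\le A'$. Then, with an absolute implied constant,
\[
|p(1,1)|=O\bigl(\sqrt{A/A'}\,\Delta\bigr),\qquad\text{where }\Delta=\delta+e^{-AA'/320}\|p\| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: discrete Gaussians.} For $V>0$ let $\pi_V$ be the probability measure on
$\Z$ proportional to $e^{-Vj^2/2}$. Put
\[
\rho(V)=\frac{\pi_V(\text{odd})}{\pi_V(\text{even})},\qquad
\beta(V)=\sum_j(-1)^j\pi_V(j)=\frac{1-\rho(V)}{1+\rho(V)} .
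\]
Poisson summation gives $\beta(V)=\rho(\pi^2/V)$. It also shows that
$\sum_je^{-V(j-x)^2/2}$ is largest at $x=0$. Hence
$\sum_j\pi_V(j)e^{tj}\le e^{t^2/(2V)}$, and so $\pi_V(|j|>x)\le2e^{-Vx^2/2}$. Writing the
odd integers as $j+1$ with $j$ even, and pairing $j$ with $-j$, gives
$\rho(V)\ge e^{-V/2}$.

Now take $V=10A/A'\ge10$ and $V'=10A'/A$. Write $\rho=\rho(V)$, $\beta=\beta(V)$ and
$\beta'=\beta(V')$. Then $\rho\le3e^{-V/2}$ and $\beta'=\rho(\pi^2V/100)\ge e^{-V/20}$,
so
\begin{equation}\label{eq:gap}
\rho\le\beta'/2 .
\end{equation}

\emph{Step 2: a reflection identity.} Every Laurent polynomial $q=\sum_tq_ty^t$
satisfies
\begin{equation}\label{eq:reflect}
\Bigl|\sum_{|Vj|\le A/2}\pi_V(j)\bigl[(-1)^jq(e^{Vj})-\beta q(-e^{Vj})\bigr]\Bigr|
\le4e^{-A^2/(32V)}\sum_t|q_t|e^{A|t|}.
\end{equation}
It is enough to check $q=y^t$. Since $\pi_V(j)e^{Vjt}=e^{Vt^2/2}\pi_V(j-t)$, the sum
over all $j\in\Z$ is zero. If $V|t|\le A/4$, the omitted terms total at most
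$2e^{Vt^2/2}\pi_V(|j|>A/(4V))\le4e^{A|t|}e^{-A^2/(32V)}$. If $V|t|>A/4$, the retained
terms total at most $2e^{A|t|/2}\le2e^{A|t|}e^{-A^2/(8V)}$. The same inequality holds
with $A',V',\beta'$, and $A^2/V=A'^2/V'=AA'/10$.

\emph{Step 3: the two variables conflict.} Put $p^{\pm}(y,z)=p(y,z)\pm p(-y,z)$. At the
nodes $y=e^{Vj}$, $z=e^{V'j'}$ with $|Vj|\le A/2$ and $|V'j'|\le A'/2$, the sign
hypothesis gives
\[
G(y,z):=p^-(y,z)+2\delta\ge|p^+(y,z)|,\qquad
H(y,z):=-p^+(y,-z)+2\delta\ge|p^-(y,-z)| .
\]
For $i=0,1$ let $G_i$ and $H_i$ be the sums of $G$ and $H$ over the nodes with
$j\equiv i\pmod 2$, weighted by $\pi_V(j)\pi_{V'}(j')$. Apply~\eqref{eq:reflect} in the
variable $z$ to $p^-(y,-z)$ and to $p^+(y,z)$. This gives
\[
\beta'G_1\le H_1+O(\Delta),\qquad\beta'H_0\le G_0+O(\Delta).
\]
Apply it in the variable $y$ to the odd function $p^-(\cdot,z)$ and the even function
$p^+(\cdot,-z)$. Since $(1-\beta)/(1+\beta)=\rho$, this gives
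\[
G_0=\rho G_1+O(\Delta),\qquad H_1=\rho H_0+O(\Delta).
\]
By~\eqref{eq:gap}, $G_0\le H_1/2+O(\Delta)\le G_0/4+O(\Delta)$, so $G_0=O(\Delta)$.
Finally, $|p(1,1)|\le G(1,1)+\delta$, and
$G(1,1)\le G_0/(\pi_V(0)\pi_{V'}(0))=O(\sqrt{A/A'}\,G_0)$.
\end{proof}

\begin{proposition}\label{prop:ball}
If $c_0$ is small enough and $h$ is large enough, then for every $P\in\mathcal P$ there
is $s\in\Omega$ with $\eps(s)P(s)\le-e^{-(6k+2)h}\|P\|_K$.
\end{proposition}

\begin{proof}
We may assume $\|P\|_K=1$. Put $\eta=h/E=o(h)$.

\emph{Step 1: a large value away from the boundary.} The function $\log\|P\|_u$ is
$\sqrt kE$-Lipschitz. So $\|P\|_{u'}\ge e^{-2kh}$ at some $u'$ within $h-\eta-\sqrt k$ of
the center of $K$. Apply Lemma~\ref{lem:interp} to the equally spaced grid in
$\prod_i[e^{u'_i}/2,e^{u'_i}]$. It yields a point $u$ within $h-\eta$ of the center with
\[
|P(e^{u_1},\dots,e^{u_k})|\ge e^{-6kh}.
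\]

\emph{Step 2: two integer directions.} Split vectors as $z=z_\parallel+z_\perp$, along
and across a line through $u$ and the center. Define a Euclidean norm by
\[
\|z\|_*^2=\frac{4|z_\parallel|^2}{\eta^2}+\frac{2|z_\perp|^2}{h\eta}.
\]
If $\|z\|_*\le1$ then $u+z\in K$, because $(h-\eta/2)^2+h\eta/2\le h^2$. The unit ball
has volume $\Theta(\eta(h\eta)^{(k-1)/2})$. In this norm let $c$ be a shortest nonzero
integer vector, and let $c'$ be a shortest integer vector not parallel to $c$. Put
$A=1/(2\|c\|_*)$ and $A'=1/(2\|c'\|_*)$.

The product of the $k$ successive minima is at least $(\|c\|_*\|c'\|_*)^{k/2}$. By
Minkowski's second theorem it is at most $2^k$ divided by the volume. So, for a constant
$c''>0$ depending only on $k$,
\[
AA'\ge c''(\eta^{k+1}h^{k-1})^{1/k}\ge c''c_0^{-(k+1)/k}h .
\]
Fix $c_0$ so that $AA'\ge320(6k+1)h$. Since $u\pm Ac\in K$, we have $A\le h$. Hence
$A'\ge1$ and $1\le A/A'\le h$. By minimality, none of $c/2$, $c'/2$ and $(c+c')/2$ is an
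integer vector. Thus $c$ and $c'$ are independent modulo $2$.

\emph{Step 3: a sign error.} Substitute the point $(e^{u_i}y^{c_i}z^{c'_i})_{i\le k}$
into $P$, obtaining a Laurent polynomial $p(y,z)$. By independence modulo $2$, this
point has all coordinates positive exactly when $y,z>0$. Its vector of logarithmic
absolute values lies in $K$ whenever $|\log|y||\le A$ and $|\log|z||\le A'$. Also
$\|p\|\le\sum_{\pm,\pm}\|P\|_{u\pm Ac\pm A'c'}\le4$. If the hypothesis of
Lemma~\ref{lem:two} held with $\delta=e^{-(6k+1)h}$, we would get
$e^{-6kh}=O(\sqrt h\,e^{-(6k+1)h})$, which is false for large $h$.

So some $t\in\R^k$ with $(\log|t_i|)_i\in K$ has $\eps(t)P(t)<-e^{-(6k+1)h}$. Round $t$
toward zero to a point $s\in\Omega$. Since $|t_i|\ge e^{(6k+2)h}$, the signs are
unchanged and $|P(s)-P(t)|\le kEe^{-(6k+2)h}$. The claim follows.
\end{proof}

We will apply this to functions that are only known to be nearly polynomial along lines.
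The convexity of $K$ lets us assemble one polynomial from the local ones.

\begin{lemma}[gluing]\label{lem:glue}
Suppose that $\varphi\colon\Omega\to\R$ is within $\zeta$ of a polynomial of degree at
most $E$ on each axis-parallel line of each box $B_u$, $u\in K$. For large $h$ there is
$P\in\mathcal P$ with $|\varphi-P|\le e^h\zeta$ on $\Omega$.
\end{lemma}

\begin{proof}
On $B_u$ let $I_i$ denote interpolation in the $i$th variable at the nodes
$j\lfloor e^{u_i}/E\rfloor$, $0\le j\le E$. By Lemma~\ref{lem:interp} it has norm at most
$(8e)^E$ in the supremum norm, so $|\varphi-I_i\varphi|\le e^{O(E)}\zeta$. By
telescoping, $P^u=I_1\cdots I_k\varphi$ is within $e^{O(E)}\zeta$ of $\varphi$ on $B_u$.
If $u,u'\in K$ and $|u-u'|\le1$, then Lemma~\ref{lem:interp} on $B_u\cap B_{u'}$ gives
$\|P^u-P^{u'}\|_u\le e^{O(E)}\zeta$.

For each exponent $a$ choose $u(a)\in K$ maximizing $a\cdot u$, and let $P_a$ be the
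coefficient of $y^a$ in $P^{u(a)}$. Any $u\in K$ is joined to $u(a)$ along a segment by
at most $2h$ steps of length at most $1$, and the inner product with $a$ does not
decrease along the way. Hence $|P^u_a-P_a|e^{a\cdot u}\le2he^{O(E)}\zeta$. Sum over the
$(E+1)^k$ exponents and use $E=o(h)$.
\end{proof}

\section{The transfer: trades in a random chamber}\label{sec:transfer}

This section supplies the voters. Duality against polynomials would only produce a
real-valued perturbation, and Remark~\ref{rem:boolean} shows that such a perturbation
need not come from any game. We therefore work with a possibly larger space than the
polynomials, whose orthogonal complement is spanned by vectors with entries in
$\{0,\pm1\}$. We do not identify this space. We show that it has the two properties of
polynomials that \S\ref{sec:ball} requires.

Put $\Gamma=(2k+6)(6k+5)$, $R=e^{(6k+5)h}$ and $\delta=e^{-\Gamma h}=R^{-2k-6}$. Choose
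a prime $M\in[1/\delta,4/\delta]$, and set
\begin{gather*}
m=\lceil20\log_2M\rceil,\qquad \mu=M/2^m,\qquad \lambda=m^{1/(3k+3)},\qquad
J=\Bigl\lceil\frac{2\Gamma h}{E\log\lambda}\Bigr\rceil,\\
d=\Bigl\lfloor\frac{E}{12\Gamma(k+1)}\Bigr\rfloor,\qquad N=(m+1)^{d+1},\qquad
b=\frac{2^m}{100NM}.
\end{gather*}
Then $m=\Theta(h)$, $d=\Theta(h^{k/(k+1)})$, $J\to\infty$ and
$(J+1)\log N=(\frac12+o(1))h$. For large $h$ it follows that
\begin{equation}\label{eq:params}
N^{J+1}\le e^h,\quad\lambda^J\le e^h,\quad\lambda^{-JE/2}\le\delta,\quad
2e^{-m/(8\lambda^2)}\le\frac1{1000N},\quad b\ge M^2 .
\end{equation}
For the fourth inequality, compare $m/\lambda^2=m^{1-2/(3k+3)}$ with
$\log N=O(m^{1-1/(k+1)}\log m)$.

A function $\kappa$ on a finite subset of a real vector space is \emph{null} if
$\sum_z\kappa(z)p(z)=0$ for every polynomial $p$ of total degree at most $d$. Borrowing a
term from design theory, we call a null function with values in $\{0,\pm1\}$ a
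\emph{trade}. A real function on the set is \emph{tame} if it is orthogonal to every
trade. Restrictions of tame functions are tame. Tame functions are a variant of Freiman
homomorphisms, and the dissociated sets used below are also standard in additive
combinatorics~\cite{TaoVu}.

For $x\in\{0,1\}^m$ let $a(x)$ be the vector of values of all multilinear monomials of
degree at most $d$. A set is \emph{dissociated} if no nontrivial
$\{0,\pm1\}$-combination of its vectors $a(x)$ is zero. A set $Y$ \emph{spans} $x$ if
$a(x)$ is a $\{0,\pm1\}$-combination of at most $N$ vectors $a(y)$ with $y\in Y$. A point
$x\in C$ is \emph{$t$-fragile in $C$} if there is a set $Z$ with $|Z|\le t$ such that
$C\setminus Z$ does not span $x$.

\begin{lemma}\label{lem:fragile}
Let $C\subseteq\{0,1\}^m$. A maximal dissociated subset of $C$ has at most $N$ elements
and spans every point of $C$. For $t\ge1$, at most $3tN$ points are $t$-fragile in $C$.
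\end{lemma}

\begin{proof}
The subset sums of a dissociated set $B$ are distinct. They are integer vectors with at
most $(m+1)^d$ coordinates, each in $[0,2^m]$. So $2^{|B|}\le2^{(m+1)^{d+1}}$. If $B$ is
maximal, adding any other point of $C$ creates a relation involving that point, so $B$
spans it.

For each fragile $x$ fix a witness $Z_x$. Join two distinct fragile points if one lies
in the witness of the other. Every subgraph has average degree at most $2t$, so the graph
can be colored with at most $2t+1\le3t$ colors. In a color class with more than $N$
points, some point $x$ is spanned by the others. These all lie outside $Z_x$, which is
impossible.
\end{proof}

For $w\in\F_M^m$ let $C_w(x)=\{y\in\{0,1\}^m:w\cdot y=w\cdot x\}$. Applied directly,
Lemma~\ref{lem:fragile} bounds the fraction of $b$-fragile points only by a constant. A
second random vector improves this to $1/M$.

\begin{lemma}[amplification]\label{lem:amplify}
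For fixed $x$ and uniform $w\in\F_M^m$, the probability $p$ that $x$ is $b$-fragile in
$C_w(x)$ is less than $1/M$.
\end{lemma}

\begin{proof}
Reflections of the cube preserve polynomial degree and the law of $w$, so $p$ does not
depend on $x$. Suppose $Mp\ge1$. Take independent uniform $w,w'$. The vectors
$w_\alpha=w+\alpha w'$, $\alpha\in\F_M$, are uniform and pairwise independent, and each
is independent of $w'$.

Whenever $x$ is $b$-fragile in $C_{w_\alpha}(x)$, fix a witness $Z$ depending only on $x$
and $w_\alpha$. Let $\mathcal E_\alpha$ be the event that $x$ is $b$-fragile there and
$|Z\cap C_{w'}(x)|\le4b/M$. Given $w_\alpha$, this intersection has expected size at most
$1+b/M\le2b/M$. Hence $p/2\le\Pr[\mathcal E_\alpha]\le p$, and
$\Pr[\mathcal E_\alpha\cap\mathcal E_{\alpha'}]\le p^2$ for $\alpha\ne\alpha'$. By the
second moment inequality,
\[
\Pr\Bigl[\bigcup_\alpha\mathcal E_\alpha\Bigr]\ge\frac{(Mp/2)^2}{Mp+(Mp)^2}\ge\frac18 .
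\]
On $\mathcal E_\alpha$ the point $x$ is $(4b/M)$-fragile in
$C_{w_\alpha}(x)\cap C_{w'}(x)=C_w(x)\cap C_{w'}(x)$. So on average at least $2^m/8$
points are $(4b/M)$-fragile in their cell of the joint partition. There are at most $M^2$
cells, and Lemma~\ref{lem:fragile} allows only $12bMN=0.12\cdot2^m$ such points.
\end{proof}

For a set $X$ of pairs $(x,s)\in\{0,1\}^m\times\Z$, write $X_s$ for the pairs with second
coordinate $s$, and $X(S)$ for those with $|s|\le S$. The coordinate $s$ will be the
margin of a chamber.

\begin{proposition}\label{prop:chamber}
For large $h$ there are integers $w_0,\dots,w_m\in[0,M)$ and a set $X$ of pairs $(x,s)$,
each with $|s|\le R$ and $s\equiv w_0+w\cdot x\pmod M$, such that
$0<\mu|X_s|\le2$ for all integers $|s|\le R$ and the following holds. If $S\ge m$,
$\lambda^JS\le R$ and $F$ is tame on $X(\lambda^JS)$, then:
\begin{enumerate}
\item[\textup{(i)}] $\max|F|\le200e^h\mu\sum_{X(S)}|F|$;
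\item[\textup{(ii)}] on the integers $|s|\le S$, the function
$\bar F(s)=\mu\sum_{X_s}F$ is within $R^3\delta\max|F|$ of a polynomial of degree at most
$E$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use one observation throughout. If $s$ is an affine function of $x$ on some set of
pairs, then a relation among their vectors $a(x)$ is a null function of the pairs.

\emph{Step 1: the set $X$.} Choose $w_0$ and $w$ uniformly and independently modulo $M$.
Let $\tilde X$ consist of all pairs with $|s|\le R$ and $s\equiv w_0+w\cdot x$. The
values $w_0+w\cdot x$ are pairwise independent. By Chebyshev's inequality, with
probability $1-O(R\mu)=1-o(1)$ we have $\frac12\le\mu|\tilde X_s|\le2$ for all
$|s|\le R$.

Given a pair $(x,s)$, let $\gamma$ be an integer nearest to $2s/m$. Put
$g=\gamma(2x-\mathbf1)$ and $C(x,s)=C_{w-g}(x)$. If $(x,s)\in\tilde X$, then every
$y\in C(x,s)$ satisfies
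\begin{equation}\label{eq:lift}
w_0+w\cdot y\equiv s(y):=s+g\cdot(y-x)=s-\gamma\dist(x,y)\pmod M,
\end{equation}
where $\dist$ is Hamming distance. Call $y$ \emph{atypical} for $x$ if
$|\dist(x,y)-m/2|>m/(4\lambda)$; in particular $x$ itself is atypical. Call the pair
$(x,s)$ \emph{defective} if $x$ is $b$-fragile in $C(x,s)$, or if $C(x,s)$ contains more
than $b/4$ atypical points.

Since $w-g$ is uniform, the first event has probability at most $1/M$ by
Lemma~\ref{lem:amplify}. By Hoeffding's inequality and~\eqref{eq:params}, at most
$2^m/(1000N)$ points are atypical. The events $y\in C(x,s)$ for $y\ne x$ are pairwise
independent, each of probability $1/M$. So the number of atypical $y\ne x$ in $C(x,s)$
has mean and variance at most $b/10$. The second event therefore has probability at most
$10/b\le1/M$.

Both events depend only on $w$, and given $w$ the pair lies in $\tilde X$ with
probability $1/M$. By Markov's inequality, with probability at least $0.9$ the number of
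defective pairs in $\tilde X$ is at most
\[
Q=\lceil60R2^m/M^2\rceil .
\]
Note that $\mu Q=O(R/M)$ and $Q\le b/4$. Let $X$ be $\tilde X$ with the defective pairs
removed. On these events $0<\mu|X_s|\le2$.

\emph{Step 2: proof of \textup{(i)}.} Let $S\ge m$ and $\lambda S\le R$. Let $F$ be tame
on $X(\lambda S)$, and put $\Sigma=\sum_{X(S)}|F|$. Fix $(x,s)\in X(\lambda S)$. Remove
from $C(x,s)$ the atypical points, the first coordinates of defective pairs of
$\tilde X$, and the first coordinates of pairs in $X(S)$ at which $|F|>2\Sigma/b$. This
removes at most $b/4+b/4+b/2$ points, so the remaining points span $x$.

Each remaining $y$ has $|s(y)|\le|s|/(2\lambda)+m/2\le S$ by~\eqref{eq:lift}, so
$(y,s(y))\in X(S)$. As $s(y)$ is affine in $y$ and $s(x)=s$, the spanning relation is a
trade. Thus $F(x,s)$ is a signed sum of at most $N$ values $F(y,s(y))$, and
\[
\max_{X(\lambda S)}|F|\le N\min\Bigl\{\max_{X(S)}|F|,\ 200N\mu\Sigma\Bigr\}.
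\]
Apply this at $J$ successive scales, using the second bound only at the smallest. Since
$N^{J+1}\le e^h$, we obtain (i).

\emph{Step 3: auxiliary randomness for \textup{(ii)}.} For each power of two $\sigma\ge2$
with $(m+1)\sigma\le R$, draw an independent uniform vector $g\in\{1,\dots,\sigma\}^m$.
The pair $(w_0,w-g)$, taken modulo $M$, is independent of $g$. For each of the at most
$3R$ integers $c\in[-(m+1)\sigma,\sigma]$ put
\[
C_c=\{x:w_0+(w-g)\cdot x\equiv c\pmod M\},
\]
and \emph{lift} $x\in C_c$ to the pair $(x,c+g\cdot x)$. The lifted sets are disjoint,
lie in $\tilde X((m+1)\sigma)$, and cover $\tilde X(\sigma)$.

From each $C_c$ remove sets $B_c^1,\dots,B_c^{2Q+1}$ in turn, each a maximal dissociated
subset of what remains. Let $C_c^*$ be the final remainder; any of these sets may be
empty. By Lemma~\ref{lem:fragile}, for each $j$ and each $x\in C_c^*$ we can write
\[
a(x)=\sum_{y\in B_c^j}\alpha_y(x)a(y),\qquad\alpha_y(x)\in\{0,\pm1\}.
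\]
Make all these choices as functions of $(w_0,w-g)$ alone. Define
\[
T_j=\frac{\mu}{2\pi}\sum_c\sum_{y\in B_c^j}\int_{2\pi/\sigma\le|\theta|\le\pi}
\Bigl|\sum_{x\in C_c^*}\alpha_y(x)e^{i\theta g\cdot x}\Bigr|\,d\theta .
\]
In this range $|\Ex\,e^{i\theta g_1}|\le\pi/(\sigma|\theta|)\le\frac12$. So, given
$(w_0,w-g)$, the innermost sum has mean square at most
$\sum_{x,x'}2^{-\dist(x,x')}=3^m$. Since $\mu3^{m/2}\le M2^{-m/5}\le M^{-3}$, we get
$\Ex\,T_j\le3RN/M^3$. By Markov's inequality, with probability $1-o(1)$ the average of
$T_j$ over $j$ is at most $1/(2M)$ for each of the $O(h)$ values of $\sigma$.

Fix an outcome in which this and the events of Step~1 all hold. For each $\sigma$, at
least $Q+1$ indices $j$ have $T_j\le1/M$. There are at most $Q$ defective pairs in
$\tilde X$. Hence some index $j$ has $T_j\le1/M$ and all lifts of the sets $B_c^j$ inside
$X$.

\emph{Step 4: proof of \textup{(ii)}.} Normalize $\max|F|\le1$. Let $\sigma$ be the
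largest power of two with $(m+1)\sigma\le\lambda^JS$, and take $j$ as above. For large
$h$,
\[
2\pi S/\sigma\le4\pi(m+1)\lambda^{-J}\le\lambda^{-J/2}.
\]
Define $F'$ on the lift of $C_c^*$ by
\[
F'(x,c+g\cdot x)=\sum_{y\in B_c^j}\alpha_y(x)F(y,c+g\cdot y),
\]
and let $F'=0$ on the rest of $\tilde X$. Then $|F'|\le N$. By tameness, $F'=F$ at every
nondefective lift of a point of $C_c^*$. Therefore $\bar F'(s)=\mu\sum_{\tilde X_s}F'$
satisfies
\[
|\bar F(s)-\bar F'(s)|\le\mu\bigl(3RN(2Q+1)+NQ\bigr)=O(NR^2/M)\qquad(|s|\le\sigma).
\]
Now write $\bar F'(s)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat F(\theta)e^{-i\theta s}d\theta$,
where $\hat F(\theta)=\sum_s\bar F'(s)e^{i\theta s}$ and $|\hat F|\le6NR$. The range
$|\theta|\ge2\pi/\sigma$ contributes at most $T_j\le1/M$. In the remaining range, replace
$e^{-i\theta s}$ by its Taylor polynomial of degree $E$. For $|s|\le S$ this costs at
most $6NR\lambda^{-JE/2}\le6NR\delta$. Taking real parts gives a polynomial within
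$O(NR^2\delta)$ of $\bar F$. Since $N=o(R)$, this proves (ii).
\end{proof}

\section{The collision theorem: one audit, many rules}\label{sec:collisions}

We now combine $k$ copies of the chamber. Proposition~\ref{prop:chamber} reduces tame
functions to polynomials, Proposition~\ref{prop:ball} forces a sign error, and duality
yields an integer perturbation. Three changes of encoding then turn it into simple games.

Put
\[
\cD=\bigcup_{u\in K}\ \prod_{i=1}^kX(\lambda^Je^{u_i}).
\]
Proposition~\ref{prop:chamber} applies to every factor, since $e^{u_i}\ge m$ and
$\lambda^Je^{u_i}\le R$. The set $\cD$ is nonempty and has $e^{O(h)}$ elements. For a
point $((x_1,s_1),\dots,(x_k,s_k))$ of $\cD$, write $\eps$ for $\eps(s_1,\dots,s_k)$.

\begin{lemma}\label{lem:tame}
For large $h$, every tame $F\colon\cD\to\R$ with $\max|F|=1$ has $\eps F<-\delta$ at some
point.
\end{lemma}

\begin{proof}
Suppose that $\eps F\ge-\delta$ everywhere. A trade on one factor, with the other
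coordinates held fixed, is a trade on $\cD$. So $F$ is tame in each coordinate
separately. For $s\in\Omega$ put
\[
\bar F(s)=\mu^k\sum_{X_{s_1}\times\dots\times X_{s_k}}F,
\]
so that $\eps\bar F\ge-2^k\delta$ on $\Omega$.

Take a product in $\cD$ containing a point where $|F|=1$, and apply
Proposition~\ref{prop:chamber}(i) in each coordinate in turn. Each box $B_u$ has at most
$(3R)^k$ points, so some $s^*\in\Omega$ satisfies
\[
\mu^k\sum_{X_{s^*_1}\times\dots\times X_{s^*_k}}|F|\ge(600e^hR)^{-k}\ge4R^{-2k}.
\]
Since $|F|\le\eps F+2\delta$, it follows that $|\bar F(s^*)|\ge2R^{-2k}$.

By Proposition~\ref{prop:chamber}(ii), summed over the other coordinates, $\bar F$
satisfies the hypothesis of Lemma~\ref{lem:glue} with $\zeta=2^{k-1}R^3\delta$. So some
$P\in\mathcal P$ has $|\bar F-P|\le R^4\delta=R^{-2k-2}$ on $\Omega$. Then
$\|P\|_K\ge R^{-2k}$, while on $\Omega$
\[
\eps P\ge-2R^{-2k-2}\ge-2R^{-2}\|P\|_K .
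\]
This contradicts Proposition~\ref{prop:ball}.
\end{proof}

\begin{lemma}\label{lem:integer}
For large $h$ there is an integer-valued null function $\omega$ on $\cD$ with
$1\le\eps\omega\le e^{O(h)}$.
\end{lemma}

\begin{proof}
The real span of the trades meets the box $\{\omega:1\le\eps\omega\le|\cD|/\delta\}$.
Otherwise separation gives a tame $F$ with $\max|F|=1$ and $\langle F,\omega\rangle>0$
throughout the box. But taking $\eps\omega=|\cD|/\delta$ at the point from
Lemma~\ref{lem:tame}, and $\eps\omega=1$ elsewhere, gives $\langle F,\omega\rangle<0$.

Multiply a point of the intersection by $|\cD|$, and write it as a real combination of at
most $|\cD|$ trades. Round each coefficient to a nearest integer. The result is null and
integer-valued. No value moves by more than $|\cD|/2$, so all signs are preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Step 1: write the margins in bits.} For $(x,s)\in X$, the integer
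$t=(w_0+w\cdot x-s)/M$ lies in $\{0,\dots,m+1\}$. Encode it in unary: for
$y\in\{0,1\}^{m+1}$ put $\ell(x,y)=w_0+w\cdot x-M|y|$. The number
$\Lambda=\operatorname{lcm}(1,\dots,m+1)=e^{O(m)}$ is divisible by each
$\binom{m+1}{t}$. Extend $\omega$ by zero outside $\cD$, write $\ell_i=\ell(x_i,y_i)$,
and define
\[
\omega'(x_1,y_1,\dots,x_k,y_k)
=\omega\bigl((x_1,\ell_1),\dots,(x_k,\ell_k)\bigr)\prod_{i=1}^k\Lambda\binom{m+1}{|y_i|}^{-1}.
\]
A multilinear monomial of degree $j$ in $y$ has average $\binom tj/\binom{m+1}j$ over
$|y|=t$; this is the symmetrization of~\cite{MP}. The average is a polynomial of degree
$j$ in $t$, and $t$ is affine in $(x,s)$. Hence $\omega'$ is null. It is nonzero,
integer-valued and bounded by $e^{O(h)}$. It is positive only where every $\ell_i\ge1$,
and negative only where some $\ell_i\le0$.

\emph{Step 2: remove multiplicities.} Choose $q=\Theta(h)$ with
$2^q\ge2^h\max|\omega'|$. There is a $q\times2q$ matrix $G$ over $\F_2$ in which every
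nontrivial combination of rows has weight greater than $d$. Indeed, a random matrix fails
with probability at most $2^{-q}\sum_{j\le d}\binom{2q}j<1$. The $2^q$ cosets of
$\ker G$ have equal size, and every character of degree between $1$ and $d$ sums to zero
on each of them. So a polynomial of degree at most $d$ has the same sum on every coset.

Form $2^h$ disjoint lists of $\max|\omega'|$ cosets each. For $z\in\{0,1\}^{2q}$ put
$\kappa_j(\xi,z)=\sgn\omega'(\xi)$ if $z$ lies in one of the first $|\omega'(\xi)|$
cosets of list $j$, and $\kappa_j(\xi,z)=0$ otherwise. The $\kappa_j$ are $2^h$ nonzero
trades with disjoint supports on $\{0,1\}^r$, where $r=k(2m+1)+2q=O(h)$. They have the
same sign property as $\omega'$.

\emph{Step 3: make the rules monotone.} Given a large $n$, choose $h=\Theta(n)$ with
$2r\le n$. Identify $\zeta\in\{0,1\}^r$ with the coalition
\[
\{i\le r:\zeta_i=1\}\cup\{r+i:\zeta_i=0\},
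\]
which has size $r$. Extend each $\kappa_j$ by zero to all other coalitions. The
identification is affine, so the $\kappa_j$ remain null. Regard $\ell_i$ as an affine
function of the first $r$ players, and note that $|\ell_i|\le(m+1)M$. Put $W=2(m+1)M$,
and let chamber $i$ accept $S$ when
\[
\ell_i(S)+W(|S|-r)\ge1 .
\]
This is a weighted game with positive integer weights. Their total is at most
$2nW\le2^n$, because $M\le2^{m/20}$ and $m\le n$.

Let $v$ be the intersection of the $k$ chambers. Coalitions larger than $r$ win, smaller
ones lose, and a coalition of size $r$ wins exactly when every $\ell_i\ge1$. For
$I\subseteq\{1,\dots,2^h\}$ put $v_I=v-\sum_{j\in I}\kappa_j$. By the sign property,
$v_I$ takes values in $\{0,1\}$. It differs from $v$ only at size $r$, so it is a simple
game. By Lemma~\ref{lem:moments} it has the same order-$\le d$ audit as $v$, and
$d=\Theta(n^{k/(k+1)})$. The $2^{2^h}$ games $v_I$ are distinct, so they fall into at
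least $2^{2^h}/n!\ge2^{2^{h-1}}$ isomorphism classes.
\end{proof}

\begin{remark}
For large $n$ the game $v$ has dimension exactly $k$, and it is not even a Boolean
combination of $k-1$ weighted games. Otherwise Proposition~\ref{prop:swing} (for $k=2$)
or Theorem~\ref{thm:main}(a) (for $k\ge3$) would give $\ord(v)=o(n^{k/(k+1)})$.
\end{remark}

\section{Concluding remarks}

We asked how deep an audit must go to identify a voting rule among all simple games. One
weighted chamber needs order $1$ (Proposition~\ref{prop:swing}). A fixed number $k\ge2$
of chambers needs order $n^{k/(k+1)+o(1)}$ in the worst case (Theorem~\ref{thm:main}).
Unrestricted rules need order $\lfloor n/2\rfloor$.

\emph{For voting theory}, the rigidity seen in the census of~\cite{Fried} can fail as
soon as a second weight vector is allowed, and each further chamber raises the worst-case
exponent. The extremal examples use exponentially large weights. By
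Theorem~\ref{thm:main}(a), reaching order $\Omega(n^{k/(k+1)})$ requires them.

\emph{For Boolean functions}, identification among Boolean competitors and
identification among bounded competitors have different exponents. For intersections of
two halfspaces the first needs $n^{2/3+o(1)}$ Fourier levels in the worst case, and the
second needs $\Theta(n)$ (Remark~\ref{rem:boolean}).

Three questions remain. Is the logarithmic factor in Theorem~\ref{thm:main}(a) necessary
when weights are unrestricted? What order is needed if the competing rule must also have
dimension at most $k$? How fast must $k$ grow with $n$ before the required order becomes
linear?

\begin{thebibliography}{99}

\bibitem{BRS} R. Beigel, N. Reingold and D. Spielman, PP is closed under intersection,
\emph{J. Comput. System Sci.} 50 (1995), 191--202.

\bibitem{Bruck} J. Bruck, Harmonic analysis of polynomial threshold functions,
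\emph{SIAM J. Discrete Math.} 3 (1990), 168--177.

\bibitem{Chen} Y. Chen, Low-degree Fourier threshold for random Boolean functions,
arXiv:2604.13493.

\bibitem{Chow} C. K. Chow, On the characterization of threshold functions, in
\emph{Proc. 2nd Symposium on Switching Circuit Theory and Logical Design} (1961), 34--38.

\bibitem{DK} I. Diakonikolas and D. M. Kane, Degree-$d$ Chow parameters robustly
determine degree-$d$ PTFs (and algorithmic applications), in \emph{Proc. 51st STOC}
(2019); arXiv:1811.03491.

\bibitem{Fried} M. Fried, What semivalues cannot see: the information content of
anonymous marginal values, arXiv:2607.07013 (2026).

\bibitem{GR} M. Grabisch and M. Roubens, An axiomatic approach to the concept of
interaction among players in cooperative games, \emph{Internat. J. Game Theory} 28
(1999), 547--565.

\bibitem{Levels} How many Fourier levels determine a random Boolean function?, preprint,
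arXiv:2612.47375.

\bibitem{KL} R. Kannan and L. Lov\'asz, Covering minima and lattice-point-free convex
bodies, \emph{Ann. of Math.} 128 (1988), 577--602.

\bibitem{MP} M. Minsky and S. Papert, \emph{Perceptrons}, MIT Press, 1969.

\bibitem{MTT} S. Muroga, I. Toda and S. Takasu, Theory of majority decision elements,
\emph{J. Franklin Inst.} 271 (1961), 376--418.

\bibitem{Sh1} A. A. Sherstov, The intersection of two halfspaces has high threshold
degree, \emph{SIAM J. Comput.} 42 (2013), 2329--2374; arXiv:0910.1862.

\bibitem{Sh2} A. A. Sherstov, Optimal bounds for sign-representing the intersection of
two halfspaces by polynomials, \emph{Combinatorica} 33 (2013), 73--96; arXiv:0910.4224.

\bibitem{Stieltjes} T. J. Stieltjes, Recherches sur les fractions continues,
\emph{Ann. Fac. Sci. Toulouse} 8 (1894), J1--J122.

\bibitem{TaoVu} T. Tao and V. Vu, \emph{Additive Combinatorics}, Cambridge University
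Press, 2006.

\bibitem{TZ} A. D. Taylor and W. S. Zwicker, \emph{Simple Games: Desirability Relations,
Trading, Pseudoweightings}, Princeton University Press, 1999.

\bibitem{Vershynin} R. Vershynin, Are most Boolean functions determined by low
frequencies?, arXiv:2401.13143.

\end{thebibliography}

\end{document}
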